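\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\V}{\mathcal V}
\newcommand{\Max}{\mathcal M}

\title{\bf How Much Information Makes Core-Selecting Combinatorial Auctions Truthful?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On unrestricted type spaces, incentive compatibility and core selection are in general incompatible. Prasad, Balcan, and Sandholm showed that side information about the bidders can remove this conflict. We determine how much information it takes. There are $n$ bidders with integer values at most $H$. Before bidding, the seller learns one type space, out of a fixed family, that contains the true profile, and must then run a deterministic, truthful, exactly core-selecting auction on it.

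For single-minded bidders with public bundles, it suffices to know one number, a Nash product of the core, to within a factor $\sqrt e$. This takes $\log n+\log\log H+O(1)$ bits, which is worst-case optimal up to an additive constant when $n\ge3$ and $H\ge n^3$. For unrestricted valuations, $O(n\log(1+\frac{\log H}{n}))$ bits put weakest-type prices in the core, however many items are sold. We prove a matching lower bound for $n\ge 3$, large $H$, and at least $(1+\log H)^3$ items. When each bidder has $d$ public bundles, $O(d\log(nd\log H/\varepsilon))$ bits make any core-selecting rule truthful once it is applied to $\varepsilon$-rounded bids, and the outcome stays in the true core. These savings need information that links bidders. If type spaces constrain each bidder separately, then for $n\ge 3$ and $H\ge2^{12}$ the seller needs, in the worst case, a constant fraction of the bits in the entire $d$-bundle profile.
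\end{abstract}

\section{Introduction}

A {\em combinatorial auction (CA)} has to allocate efficiently, make bidding simple, and charge prices that the seller can defend. The {\em Vickrey-Clarke-Groves (VCG)} auction meets the first two goals, since it is efficient and {\em incentive compatible (IC)}. When items are complements it can miss the third: winners may together pay less than a losing bidder offered for their items~\cite{AM}. {\em Core-selecting CAs}~\cite{DR,DM,DC} exclude such outcomes and have been widely used to sell spectrum. On unrestricted type spaces, however, they cannot be IC unless VCG is already in the core~\cite{OS,GL}.

Prasad, Balcan, and Sandholm~\cite{PBS} pointed out that this impossibility depends on the seller knowing nothing. If the valuation profile is known to lie in a closed convex {\em type space}, the role of VCG passes to the {\em weakest-type (WT)} auction, and an IC core-selecting CA exists exactly when WT is in the core. This criterion tests one given type space. It does not say what a seller must learn in order to pass the test, or whether she must learn so much that there is little left to elicit.

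In this paper we answer that question. We ask for the smallest family of type spaces that covers all valuation profiles and whose members each admit an IC core-selecting CA. The logarithm of its size is the number of bits of side information the seller needs.

\subsection{Our Contributions}

Values are integers in $\{0,\ldots,H\}$ and auctions are deterministic. A bidder is {\em $d$-minded} if she bids on a public list of at most $d$ bundles, and {\em single-minded} if $d=1$. Table~\ref{table} collects the bounds.

First, we show that one rough estimate suffices for single-minded bidders. Let $u_i$ denote bidder $i$'s utility, and consider the largest value of $\prod_i(1+u_i)$ over the core. Our auction sells efficiently if this product meets a reserve, and it charges critical bids. It is IC for every reserve, and it is exactly core selecting whenever the reserve is an underestimate by a factor of at most $\sqrt e$ (Theorem~\ref{thm:nash}). So $O(n\log H)$ type spaces suffice. For $n\ge3$ and $H\ge n^3$, no other kind of information improves this number by more than a constant factor in the worst case (Theorem~\ref{thm:single-lb}).

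Second, we settle the question for unrestricted valuations. The WT auction can be put in the core with $O(n\log(1+\frac{\log H}{n}))$ bits, independently of the number of items (Theorem~\ref{thm:gen-ub}). This is optimal among all type spaces and all IC auctions when $n\ge3$, $H$ is large, and there are at least $(1+\log H)^3$ items (Theorem~\ref{thm:gen-lb}). With $n\approx\log H$ bidders, unrestricted valuations therefore need exponentially more bits than single-minded ones. The lower bound is our main technical result. It rests on a multiparty guessing game, which we analyze with a maximal inequality.

Third, we show that little information is needed to choose {\em where} in the core the outcome lies. For $d$-minded bidders, any core-selecting rule, applied to suitably rounded bids, becomes IC with $O(d\log(nd\log H/\varepsilon))$ bits (Theorem~\ref{thm:any}). The bidders can keep a $1-\varepsilon$ fraction of their largest total core utility. For single-minded bidders the outcome can be exactly bidder optimal, whereas exactly minimal revenue can require $\log H$ bits (Proposition~\ref{prop:mrc}).

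Finally, we consider type spaces that constrain each bidder separately, as those in the experiments of~\cite{PBS} do. For $n\ge3$ and $H\ge 2^{12}$, such information needs $\Theta(nd\log H)$ bits in the worst case, which is within a constant factor of revealing every bid (Theorem~\ref{thm:product}).

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Bidders & Joint type spaces & Product type spaces\\ \hline
Single-minded & $\log n+\log\log H\pm O(1)$ & $\Theta(n\log H)$\\
$d$-minded & $O(d\log(nd\log H))$ & $\Theta(nd\log H)$\\
Unrestricted, $m\ge2$ items & $\Theta\big(n\log(1+\frac{\log H}{n})\big)$ & $\Omega(2^m\log H/\sqrt m)$\\ \hline
\end{tabular}
\caption{Bits needed for IC core selection, in the worst case over bundle lists, for $n\ge3$ and $H$ above an absolute constant. In the joint column, the first lower bound assumes $H\ge n^3$ and the last assumes $m\ge(1+\log H)^3$.}
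\label{table}
\end{table}

\subsection{Related Work}

\paragraph{Weakest types and the core}
The WT auction is due to Krishna and Perry~\cite{KP} and, in the form used here, to Balcan, Prasad, and Sandholm~\cite{BPS}. It was connected to the core in~\cite{PBS} and extended to disconnected type spaces in~\cite{PBS2}. These works take the type space as given.

\paragraph{Information requirements}
The closest work is that of Nakamura~\cite{Nak}, who introduced covers of a preference domain as a measure of an impossibility theorem. For public decisions, he shows that knowing the optimal surplus within a factor $n/(n-1)$ permits budget feasibility and that knowing it exactly permits budget balance. His covers are minimal under coarsening; he does not minimize their size or study the core. Vaccari~\cite{Vac} counts the announcements needed to expose every unilateral misreport in a two-sided market and shows that a modular checksum is optimal. Either idea carries over to CAs and gives a bound that is at least linear in $\log H$. We know of no earlier bound for core selection that is sublinear in $\log H$, and of no earlier quantitative lower bound.

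\paragraph{Techniques}
The analogy between truthful pricing and hat guessing comes from Aggarwal et al.~\cite{AFG}, and our guessing game lives in the number-on-the-forehead model~\cite{CFL}. We use the one-sided Hardy--Littlewood maximal inequality~\cite{HL}, whose short proof we include. Cole, Gkatzelis, and Goel~\cite{CGG} use the Nash product for truthful division without money. Section~\ref{sec:any} combines rounding in the spirit of consensus estimates~\cite{GH} with the polynomial color reduction of Linial~\cite{Lin}. Section~\ref{sec:product} borrows the complementary bundles of Nisan and Segal~\cite{NS}. Their bound concerns the communication needed to find an efficient allocation, which is free in our model because the seller receives all bids.

\section{Problem Formulation and Background}

There are bidders $N=\{1,\ldots,n\}$ and $m$ items. Bidder $i$ has a public list $B_i$ of bundles, including $\emptyset$, and a private XOR valuation $v_i:B_i\to\{0,\ldots,H\}$ with $v_i(\emptyset)=0$. The {\em domain} $\V$ is the set of all profiles $v=(v_1,\ldots,v_n)$. It is $d$-minded if each list has at most $d$ nonempty bundles, and {\em unrestricted} if each list contains all bundles. Logarithms written $\log$ are binary, $H\ge2$, and $L=\lfloor\log H\rfloor+1$.

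An allocation gives the bidders disjoint bundles from their lists. Let $w(v)$ be the largest welfare of an allocation, and let $S^*=S^*(v)$ be the first efficient allocation in some fixed order. Bidder $i$ is a {\em winner} if $S_i^*\neq\emptyset$.

\subsubsection*{The core}
For $T\subseteq N$ let $g_T(v)=w(v)-w(0,v_{-T})$ be the welfare lost without the bidders in $T$. Then $g_i=g_{\{i\}}\in\{0,\ldots,H\}$ is bidder $i$'s VCG utility, and $g_T\ge\max_{i\in T}g_i$. An allocation $S$ with prices $p$ is in the {\em core} if $S$ is efficient and the utilities $u_i=v_i(S_i)-p_i$ lie in
\[
U(v)=\Big\{u\in\mathbb R^N_{\ge0}:\ \sum_{i\in T}u_i\le g_T(v)\ \text{ for all }T\subseteq N\Big\}.
\]
This is the core of~\cite{PBS} written in terms of utilities. The set $U(v)$ is downward closed in $\mathbb R^N_{\ge0}$. A core outcome is {\em bidder optimal} if $u$ is a maximal element of $U(v)$. It has {\em minimum revenue} if $u$ maximizes $\sum_iu_i$.

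\subsubsection*{Type spaces and the amount of information}
A type space is any set $\Theta\subseteq\V$. An auction on $\Theta$ maps each of its profiles to an allocation and prices. It is IC if no bidder gains from a misreport that keeps the profile in $\Theta$, {\em individually rational (IR)} if truthful utilities are nonnegative, and {\em core selecting} if all its outcomes are in the core.

\begin{definition}
A type space is {\em admissible} if it has an IC core-selecting auction. Let $K(\V)$ be the least number of admissible type spaces that cover $\V$. Define $K^\times(\V)$ in the same way, using only products $\Theta_1\times\cdots\times\Theta_n$.
\end{definition}

Naming a member of the cover that contains the true profile takes $\lceil\log K(\V)\rceil$ bits. Our lower bounds use only one consequence of IC:
\begin{quote}
$(\ast)$ If two profiles of $\Theta$ differ only in bidder $i$'s valuation and give her the same bundle, then she pays the same price in both.
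\end{quote}

\subsubsection*{The WT auction}
The WT auction on $\Theta$ selects $S^*$ and leaves bidder $i$ the utility
$w(v)-\min\{w(\tilde v_i,v_{-i}):(\tilde v_i,v_{-i})\in\Theta\}$.
The next lemma records a device from~\cite{BPS} that preserves truthfulness when the seller's information is wrong.

\begin{lemma}\label{lem:pivot}
Fix pivots $h_i(v_{-i})\in[w(0,v_{-i}),\infty]$. If $w(v)\ge h_i(v_{-i})$, give bidder $i$ the bundle $S_i^*$ at price $h_i(v_{-i})-\sum_{j\ne i}v_j(S^*_j)$. Otherwise give her nothing at price zero. This auction is IC and IR on all of $\V$. If $(w(v)-h_i(v_{-i}))_{i\in N}\in U(v)$ for all $v\in\Theta$, then both this auction and WT are core selecting on $\Theta$.
\end{lemma}

\begin{proof}
Any report gives $i$ either zero or at most $w(v)-h_i(v_{-i})$, and the truth gives her the larger of these two numbers. Under the hypothesis, every profile of $\Theta$ has $w\ge h_i$. So nobody is excluded on $\Theta$, and each WT utility lies between $0$ and $w(v)-h_i(v_{-i})$. Now use that $U(v)$ is downward closed.
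\end{proof}

All the auctions we construct are IC and IR on all of $\V$. Only efficiency and the core property rely on the information being correct.

\section{One Statistic Suffices for Single-Minded Bidders}\label{sec:single}

In this section bidders are single-minded, so each $v_i$ is a number. Define
\[
\Phi(v)=\max_{u\in U(v)}\sum_{i\in N}\ln(1+u_i),
\]
and let $u^*(v)$ be the maximizer. The {\em Nash-reserve auction} with parameter $t$ implements $S^*(v)$ if $\Phi(v)\ge t$ and sells nothing otherwise. A bidder who is served pays the least integer bid with which she would still be served. The others pay nothing.

The auction works because the effect of a winner's bid on $\Phi$ is governed by her own share of one common core point.

\begin{lemma}\label{lem:nash}
Let $i$ be a winner at $v'$, and let $v$ be obtained from $v'$ by raising her bid by $\delta\ge0$. Then $i$ is a winner at $v$, and
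\[
\Phi(v)-\Phi(v')\ \ge\ \frac{\delta}{1+u_i^*(v)}.
\]
\end{lemma}

\begin{proof}
Assume $\delta>0$. Then $w(v)=w(v')+\delta$ and every efficient allocation at $v$ serves $i$. If $i\in T$, then $g_T$ rises by exactly $\delta$. If $i\notin T$, then $w(0,v_{-T})$ rises by at most $\delta$, so $g_T$ does not fall. Write $u'=u^*(v')$ and $u^*=u^*(v)$. It follows that adding $\delta$ to coordinate $i$ of $u'$ gives a point of $U(v)$. First-order optimality of $u^*$ over this convex set yields
\[
\sum_j\frac{u'_j-u^*_j}{1+u_j^*}+\frac{\delta}{1+u_i^*}\le0 .
\]
By concavity of the logarithm, the sum over $j$ is at least $\Phi(v')-\Phi(v)$.
\end{proof}

\begin{theorem}\label{thm:nash}
On a single-minded domain $\V$, the Nash-reserve auction is IC and IR for every $t$. Its outcome is in the core whenever $t\le\Phi(v)\le t+\frac12$. Consequently $K(\V)\le\lceil 2n\ln(1+H)\rceil$.
\end{theorem}

\begin{proof}
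By Lemma~\ref{lem:nash}, a bidder who is served is still served after raising her bid. She pays her critical bid, so the auction is IC and IR.

Let $t\le\Phi(v)\le t+\frac12$, so that the allocation is efficient. Let $\delta_i=v_i-p_i$ be the utility of a winner $i$. At the profile $(p_i,v_{-i})$ she is a winner and $\Phi\ge t$. Lemma~\ref{lem:nash} gives $\delta_i\le(1+u_i^*)/2$. Since $\delta_i$ is an integer, either $\delta_i=0$ or $u_i^*\ge2\delta_i-1\ge\delta_i$. Losers have utility zero. So the utility vector lies between $0$ and $u^*(v)$, and hence belongs to $U(v)$.

Finally, $0\le\Phi\le n\ln(1+H)$, and this range is covered by the stated number of intervals of length $\frac12$.
\end{proof}

\begin{example}
Two local bidders offer $60$ and $50$ for one item each, and a global bidder offers $80$ for both. The VCG prices $(30,20)$ are outside the core. The core requires $u_1+u_2\le30$, so $e^{\Phi}=16^2=256$. Suppose the seller's estimate is $e^t=13^2=169$. Either winner can lower her bid by $6$ before the product falls below the reserve. The prices are $(54,44)$, which are in the core.
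\end{example}

\begin{theorem}\label{thm:single-lb}
For $n\ge3$ and $H\ge n^3$ there is a single-minded domain with $K(\V)=\Omega(n\log H)$.
\end{theorem}

\begin{proof}
Take $q=n-1$ local bidders who want distinct items and a global bidder who wants all $q$ items. Let $R=\lfloor H/(2q)\rfloor\ge q$. Put $\ell_1=q$ and $\ell_{k+1}=\lfloor(1+7/q)\ell_k\rfloor$, so that $\ell_{k+1}>(1+6/q)\ell_k$. Let $\Sigma$ be the set of terms that are at most $R$. Then $|\Sigma|\ge\frac q7\ln(R/q)$.

Consider the $R^q|\Sigma|$ profiles in which the local bids lie in $\{R+1,\ldots,2R\}$ and the global bid is their sum minus some $\ell\in\Sigma$. All local bidders win, and in the core their utilities sum to at most $\ell$. So at least $q/3$ of them are {\em tight}, meaning that $u_i\le3\ell/(2q)$.

Fix an admissible $\Theta$ with its auction, and a local bidder $i$. The bids $v_{-i}$ are described by the other local bids and by $\tau=v_i-\ell\in\{1,\ldots,2R\}$, so they take at most $2R^q$ values. By $(\ast)$ they determine $i$'s price $p_i$. With $c=p_i-\tau$ we have $u_i=\ell-c$. If $i$ is tight, then
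\[
c\le\ell\le\frac{c}{1-3/(2q)}\le(1+6/q)\,c,
\]
which holds for at most one $\ell\in\Sigma$. Hence $i$ is tight in at most $2R^q$ of our profiles in $\Theta$. Summing over $i$ shows that $\Theta$ contains at most $6R^q$ of them. Therefore $K(\V)\ge|\Sigma|/6$, and the claim follows from $R/q\ge H^{1/3}/4$.
\end{proof}

\section{Tight Bounds for Unrestricted Valuations}\label{sec:general}

A bidder with several bids can use her losing bids to move the core constraints of other bidders, so Lemma~\ref{lem:nash} no longer applies. We now determine what this costs.

\subsection{Putting WT in the Core}

The seller is told a few digits of the efficient welfare, namely those at the scales of the bidders' VCG utilities. She is not told which bidder is at which scale.

\begin{theorem}\label{thm:gen-ub}
Every domain $\V$ can be partitioned into at most $\min\{H+1,\ 5^n\binom{n+L}{n}\}$ type spaces on each of which WT is core selecting. In particular, $\log K(\V)=O(n\log(1+L/n))$.
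\end{theorem}

\begin{proof}
We give two labelings of the profiles, and the type spaces are the label classes. In both, the label specifies a set $Z$ of integers that contains $w(v)$. We apply Lemma~\ref{lem:pivot} with
\[
h_i(v_{-i})=\min\{z\in Z:z\ge w(0,v_{-i})\}.
\]
At a profile with this label, $u_i=w(v)-h_i(v_{-i})$ lies in $[0,g_i]$. We must show that $u\in U(v)$.

The first label is $w(v)\bmod(H+1)$, and $Z$ is that residue class. Since $g_i\le H$, we get $u=0$.

For the second label, say that $i$ has {\em level} $k\in\{0,\ldots,L-1\}$ if $2^k\le g_i<2^{k+1}$. Bidders with $g_i=0$ have no level, and for them $u_i=0$. Let $n_k$ be the number of bidders at level $k$, and put $\delta_k=2^{k-1}/n_k$ if $n_k>0$. The label consists of the numbers $n_k$ and, for each occupied level, the residue of $\lfloor w(v)/\delta_k\rfloor$ modulo $4n_k+1$. Let $Z$ be the set of integers that give the same residues as $w(v)$. There are $\binom{n+L}{n}$ choices of $(n_k)$, and each allows at most $\prod_k(4n_k+1)\le5^n$ choices of residues.

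If $i$ has level $k$, then $0\le w(v)-h_i<4n_k\delta_k$. So the integers $\lfloor w(v)/\delta_k\rfloor$ and $\lfloor h_i/\delta_k\rfloor$ differ by at most $4n_k$. They are congruent, hence equal, and thus $u_i<\delta_k$. If $k$ is the highest level in a set $T$, then
\[
\sum_{i\in T}u_i\le\sum_{k'\le k}2^{k'-1}<2^k\le g_T .
\]
For the last claim, use the second labeling if $n\le L$ and the first if $n>L$.
\end{proof}

\subsection{A Guessing Game}

For the lower bound we will make $r$ bidders' prices each guess a different unknown scale. A single guess succeeds with probability $O(1/L)$. These probabilities need not multiply, because each price sees all bids but one and the guesses can be coordinated. The first labeling above is an example of such coordination. The following game limits it.

Fix integers $r\ge1$ and $\Lambda\ge2500r$. Put
\[
R=2^\Lambda,\qquad D=\{0,\ldots,2R-1\},\qquad \kappa=3r\Lambda,\qquad \rho=\sqrt{r/\Lambda}\le\tfrac1{50}.
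\]
Let $\mu$ be the distribution on $\{1,\ldots,R-1\}$ with $\mu(\ell)=2^{-\lfloor\log\ell\rfloor}/\Lambda$. A {\em guess} is a possibly empty set of the form $\{1,\ldots,R-1\}\cap[c,2c]$ with $c$ real. There are at most $R^2$ guesses.

The game is specified by public functions $F_j:(\{0,1\}^\kappa)^{j-1}\to\{0,\ldots,R-1\}$ for $j\le r$. Draw uniform {\em pads} $b_1,\ldots,b_r\in\{0,1\}^\kappa$ and {\em margins} $\ell_1,\ldots,\ell_r\sim\mu$, all independently, and set
\[
X_j=F_j(b_1,\ldots,b_{j-1})+\ell_j\in D .
\]
Player $j$ sees $(X_k,b_k)$ for all $k\ne j$ and names a guess. She is {\em right} if it contains $\ell_j$.

\begin{lemma}\label{lem:game}
There are functions $F_1,\ldots,F_r$ such that, under any deterministic strategies, all players are right with probability at most $\rho^r$.
\end{lemma}

\begin{proof}
For $\chi\subseteq D$ and $\tau\in\{0,\ldots,R-1\}$ define the maximal function
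\[
\Max\chi(\tau)=\max_{1\le k<R}\frac{|\chi\cap(\tau,\tau+k]|}{k}\in[0,1].
\]
We need two facts about it. First, every guess $G$ satisfies
\begin{equation}\label{eq:guess}
\Pr_{\ell\sim\mu}[\ell\in G\text{ and }\tau+\ell\in\chi]\le\frac4\Lambda\,\Max\chi(\tau).
\end{equation}
Indeed, if $k=\max G$, then each $\ell\in G$ has $\ell\ge k/2$, so $\mu(\ell)\le 2/(\Lambda\ell)\le4/(\Lambda k)$.

Second, let $\psi(a)=a\ln(e/a)$, with $\psi(0)=0$. This function is concave and increasing on $[0,1]$. For uniform $\tau$,
\begin{equation}\label{eq:max}
\mathbb E_\tau\,\Max\chi(\tau)\le2\psi\big(|\chi|/|D|\big).
\end{equation}
To see this, fix $\lambda>0$. Take the least $\tau$ with $\Max\chi(\tau)\ge\lambda$ and a length $k$ that witnesses this, then repeat among the points at or beyond $\tau+k$. The intervals $[\tau,\tau+k)$ so chosen cover all points with $\Max\chi\ge\lambda$. The intervals $(\tau,\tau+k]$ are disjoint, and $\chi$ has density at least $\lambda$ in each. So there are at most $|\chi|/\lambda$ such points. With $a=|\chi|/|D|$ this gives $\Pr[\Max\chi\ge\lambda]\le2\min\{1,a/\lambda\}$. Integrating over $\lambda\in(0,1]$ proves~\eqref{eq:max}.

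Define {\em game $t$} by keeping $X_1,\ldots,X_t$ as above and drawing $X_{t+1},\ldots,X_r$ independently and uniformly from $D$. Let $a_t$ be the largest probability, over all strategies, that players $1,\ldots,t$ are right in game $t$. It depends only on $F_1,\ldots,F_t$. We choose these functions in turn so that $a_t\le\rho^t$. The case $t=r$ is the lemma.

Take $F_1=0$. In game $1$ the first player's view is independent of $\ell_1$, so~\eqref{eq:guess} with $\chi=D$ gives $a_1\le4/\Lambda\le\rho$.

Let $t\ge2$. Fix strategies and condition on $\omega=(\ell_{<t},b_{\ge t},X_{>t})$. For each value $b$ of $b_{<t}$, the numbers $X_{<t}$ are determined. Let $\chi_b\subseteq D$ be the set of values of $X_t$ for which players $1,\ldots,t-1$ are all right. This set does not depend on $F_t$. Since $X_t$ is uniform in game $t-1$,
\begin{equation}\label{eq:density}
\mathbb E_{\omega,b}\,|\chi_b|/|D|\le a_{t-1}.
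\end{equation}
Player $t$'s guess is determined by $(\omega,b)$. By~\eqref{eq:guess}, in game $t$ the probability given $\omega$ that players $1,\ldots,t$ are right is at most
\begin{equation}\label{eq:step}
\frac4\Lambda\,\mathbb E_b\,\Max\chi_b(F_t(b)).
\end{equation}
This expression no longer involves the strategy of player $t$.

Write $Q=2^\kappa=R^{3r}$ for the number of pads. The family $(\chi_b)_b$ is determined by $\ell_{<t}$ and by the strategies of the players $j<t$ with the arguments $b_{\ge t}$ and $X_{>t}$ frozen. Player $j$ does not see $b_j$, so her frozen strategy has at most $(2R)^rQ^{t-2}$ inputs. Over all strategies and all $\omega$, the number of families is therefore at most
\[
R^r\,(R^2)^{r(2R)^rQ^{t-2}}\le\exp\big(3r\Lambda(2R)^rQ^{t-2}\big).
\]
Choose the $Q^{t-1}$ values of $F_t$ independently and uniformly. For a fixed family, \eqref{eq:max} and Hoeffding's inequality show that
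\begin{equation}\label{eq:good}
\mathbb E_b\,\Max\chi_b(F_t(b))\le2\,\mathbb E_b\,\psi(|\chi_b|/|D|)+\rho^r
\end{equation}
fails with probability at most $\exp(-2\rho^{2r}Q^{t-1})\le\exp(-2\Lambda^{-r}Q^{t-1})$. Since $R\ge3\Lambda^2$, we have $R^{2r}\ge 3r\Lambda(2\Lambda)^r$, and so $2\Lambda^{-r}Q>3r\Lambda(2R)^r$. By the union bound, some $F_t$ satisfies~\eqref{eq:good} for all families at once. Fix it.

Combining~\eqref{eq:density}, \eqref{eq:step}, and~\eqref{eq:good} with Jensen's inequality gives
\[
a_t\le\frac4\Lambda\big(2\psi(\rho^{t-1})+\rho^r\big)\le\frac{12r}{\Lambda}\ln(1/\rho)\,\rho^{t-1}=12\rho\ln(1/\rho)\cdot\rho^t\le\rho^t .
\]
Here we used $\psi(\rho^{t-1})\le\rho^{t-1}r\ln(1/\rho)$ and then $\rho\le1/50$.
\end{proof}

\subsection{From the Game to an Auction}

We have not optimized the constants in the next theorem.

\begin{theorem}\label{thm:gen-lb}
Let $\V$ be unrestricted, with $n\ge3$, $L\ge2504$, and $m\ge L^3$. Put $\Lambda=L-4$ and $r=\min\{\lfloor(n-1)/2\rfloor,\lfloor\Lambda/2500\rfloor\}$. Then
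\[
K(\V)\ge\Big(\frac{\Lambda}{36r}\Big)^{r/2},
\]
and hence $\log K(\V)=\Theta(n\log(1+L/n))$.
\end{theorem}

\begin{proof}
Take the functions $F_j$ of Lemma~\ref{lem:game}, and note that $R\le H/8$. We use $r$ pairs of bidders and one {\em blocker}. All bids not mentioned are zero.

\smallskip\noindent{\em The profiles.}
Each paired bidder $i$ has her own {\em main item} and her own $2\kappa$ {\em code items}, indexed by $\{1,\ldots,\kappa\}\times\{0,1\}$. For $\pi\in\{0,1\}^\kappa$ let $A_i(\pi)$ consist of her code items $(k,\pi(k))$ for $k\le\kappa$. Bidder $i$ has a value $x_i$ and a string $\pi_i$. She bids $x_i$ on her main item and $x_i-1$ on $A_i(\pi_i)$. The pad $b_j$ of pair $j$ is the exclusive-or of its two strings. There are $2r(1+2\kappa)\le L^3$ items in use.

The blocker's valuation is fixed. He has one bid for each $t\le r$ and each choice of strings $\pi'_i$ for the bidders in pairs $1,\ldots,t-1$. Its bundle contains all items of pair $t$ and, for each bidder $i$ in an earlier pair, all her items outside $A_i(\pi_i')$. Its value is $4R+F_t(b'_{<t})+2(t-1)$, where $b'$ denotes the pads formed from $\pi'$.

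Draw the strings $\pi_i$ uniformly and the margins $\ell_j$ from $\mu$, independently, and let $X_j=F_j(b_{<j})+\ell_j$. In pair $j$, draw the first value independently and uniformly from $\{2R,\ldots,3R-1\}$, and choose the second so that the two sum to $4R+X_j$. Both values lie strictly between $R$ and $4R$. All bids are at most $5R+2r\le H$.

\smallskip\noindent{\em The core constraints.}
Giving every paired bidder her main item yields welfare $W=\sum_ix_i$. Suppose instead that the blocker wins his bid $(t,\pi')$. Pair $t$ then gets no value. An earlier bidder can get $x_i-1$ if $\pi'_i=\pi_i$, and gets no value otherwise. If all strings match, the best welfare is exactly $W-\ell_t$. A mismatch loses a further $x_i-1\ge R$, while the blocker's bid changes by less than $R$. So every efficient allocation gives each paired bidder her main item, and $g_T\le\ell_t$ when $T$ is pair $t$. In a core outcome, each pair $j$ therefore contains a bidder with utility in $[0,\ell_j/2]$.

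\smallskip\noindent{\em Prices are guesses.}
Fix an admissible $\Theta$ with its auction, and select one bidder from each pair. Let $E$ be the event that the profile lies in $\Theta$ and that, for all $j$, the selected bidder of pair $j$ has utility in $[0,\ell_j/2]$. Let $\bar x_j$ be the value of the unselected bidder of pair $j$.

Fix the values and strings of the unselected bidders. For the selected bidder $i$ of pair $j$, the bids $v_{-i}$ are then a function of $(X_k,b_k)_{k\ne j}$. By $(\ast)$, so is the price $p_i$ at which she gets her main item in $\Theta$, if she ever does. Let player $j$ name the guess with
\[
c=p_i+\bar x_j-4R-F_j(b_{<j}),
\]
or the empty guess if $p_i$ is undefined. On $E$, bidder $i$ has utility $\ell_j-c\in[0,\ell_j/2]$, so $c\le\ell_j\le2c$. Thus $E$ implies that all players are right.

Given all strings and margins, the $\bar x_j$ are independent, and each is uniform on $R$ points of $\{R,\ldots,4R-1\}$. So the joint law of strings, margins, and $\bar x$ is at most $3^r$ times the law in which $\bar x$ is uniform on $\{R,\ldots,4R-1\}^r$ and independent of the rest. Under the latter law, conditioning on the unselected values and strings leaves $(X,b,\ell)$ distributed as in the game. Lemma~\ref{lem:game} gives $\Pr[E]\le(3\rho)^r$. There are $2^r$ selections, so $\Pr[v\in\Theta]\le(6\rho)^r$. This proves the bound on $K(\V)$.

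If $r=\lfloor(n-1)/2\rfloor$, then $r\ge n/4$ and $\Lambda/(36r)\ge\sqrt{\Lambda/r}\ge\sqrt{1+L/n}$. Otherwise $r=\Omega(L)$ and $\Lambda/(36r)\ge2$, while $n\log(1+L/n)=O(L)$. In both cases the bound matches Theorem~\ref{thm:gen-ub}.
\end{proof}

\section{Choosing the Core Point}\label{sec:any}

The auctions above may charge more than the core requires. Practical rules, such as VCG nearest~\cite{DC}, favor the bidders. We now show that an arbitrary rule can be made truthful after a small rounding of the bids. Here a {\em core-selecting rule} $\varphi$ takes nonnegative real bids and an allocation that is efficient for them, and returns core prices.

\begin{theorem}\label{thm:any}
Let $\V$ be $d$-minded and $0<\varepsilon\le1$. There are a rounding $v\mapsto\hat v$ and a partition of $\V$ into $(2ndL/\varepsilon)^{O(d)}$ type spaces with the following properties. The rounding moves each bid by at most $\varepsilon w(v)/n$ and keeps $S^*(v)$ efficient. For every core-selecting rule $\varphi$, the auction that selects $S^*(v)$ and charges $\varphi(\hat v,S^*(v))$ is IC on each type space, and its outcome is in the core of $v$. Moreover:
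\begin{enumerate}
\item[(i)] If $\varphi$ has minimum revenue, the bidders' total utility is at least $(1-\varepsilon)\max_{u\in U(v)}\sum_iu_i$.
\item[(ii)] If $d=1$ and $\varphi$ is bidder optimal, the outcome is exactly bidder optimal for $v$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\em The rounding.}
For $S\in B_i$ let $y_{iS}=v_i(S_i^*)-v_i(S)$. The welfare loss of an allocation $A$ is $\Delta(A)=\sum_iy_{iA_i}$. Let $z_{iS}=\min\{\Delta(A):A_i=S\}$, an integer in $[0,w(v)]$. If $i$ is a winner and $z_{iS}>0$, round $y_{iS}$ down to a multiple $y'_{iS}$ of $\varepsilon2^{\lfloor\log z_{iS}\rfloor}/n$. Otherwise let $y'_{iS}=y_{iS}$. The error $\eta_{iS}=y_{iS}-y'_{iS}$ lies in $[0,\varepsilon z_{iS}/n]$ and vanishes at $S=S_i^*$. Define
\[
v'_i(S)=y'_{i\emptyset}-y'_{iS}=v_i(S)-\eta_{i\emptyset}+\eta_{iS},\qquad \hat v_i(S)=\max\{v'_i(S),0\}.
\]
Each bid moves by at most $\varepsilon w(v)/n$, and losers' bids do not move. Also $v'_i(S_i^*)\ge0$, because $\eta_{i\emptyset}\le g_i\le v_i(S_i^*)$.

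Under $v'$, the loss of $A$ relative to $S^*$ is $\Delta(A)-\sum_i\eta_{iA_i}$. This is at least $(1-\varepsilon)\Delta(A)$, because $z_{iA_i}\le\Delta(A)$. Truncating at zero changes no coalition's optimal welfare, since a bidder can always be given $\emptyset$. Hence $S^*$ is efficient for $\hat v$. Minimizing over the allocations that give nothing to $T$ yields
\begin{equation}\label{eq:round}
(1-\varepsilon)g_T(v)\le g_T(\hat v)\le g_T(v)-\sum_{i\in T}\eta_{i\emptyset}.
\end{equation}
If $\varphi$ gives utilities $\hat u\in U(\hat v)$, then the true utilities are $u_i=\hat u_i+\eta_{i\emptyset}$. The right inequality in~\eqref{eq:round} gives $u\in U(v)$. The left one gives $(1-\varepsilon)U(v)\subseteq U(\hat v)$, which proves (i).

For (ii), let $W$ be the set of winners. With single-minded bidders, core prices are those with $p_i\le v_i$ on $W$ and $\sum_{i\in W\setminus C}p_i\ge\sum_{j\in C\setminus W}v_j$ for every set $C$ of bidders that can be served together. The latter constraints are the same for $v$ and $\hat v$. So any core price vector for $v$ below $\varphi(\hat v,S^*)$ is also a core price vector for $\hat v$. This proves (ii).

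\smallskip\noindent{\em One bidder can reach few roundings.}
The {\em signature} of $v$ consists of $S^*$ and the numbers $y'_{jS}$ of all winners $j$. Fix $i$ and $v_{-i}$, and let $v_i$ vary. By the tie-breaking rule $S_i^*$ determines $S^*$, so there are at most $d+1$ allocations. Fix one. The numbers $y_{jS'}$ with $j\ne i$ are then constant, and $y_{iS}-z_{iS}$ is constant for each $S$. For $j\neq i$,
\[
z_{jS'}=\min_{S\in B_i}\,(z_{iS}+c_{SjS'}),
\]
where the constant $c_{SjS'}\in[0,\infty]$ is the further loss from giving $S'$ to $j$ once $S$ is given to $i$.

Let $L'=\lfloor\log(nH)\rfloor+1$. The rounding of $y_{jS'}$ is determined by which of the inequalities $z_{jS'}\ge2^k$ with $0\le k<L'$ hold. So the roundings of all bidders $j\ne i$ are determined by comparing each $z_{iS}$ with at most $n(d+1)L'$ constants. Each $y'_{iS}$ in the signature takes at most $n/\varepsilon+2$ values for each value of $\lfloor\log z_{iS}\rfloor$, and one more when $z_{iS}=0$. The number of signatures that $i$ can reach is therefore at most
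\[
J=(d+1)\Big[\big(n(d+1)L'+1\big)\big(L'(n/\varepsilon+2)+1\big)\Big]^{d+1}=(2ndL/\varepsilon)^{O(d)}.
\]

\smallskip\noindent{\em The partition.}
There are at most $|\V|\le2^{ndL}$ signatures in all. Choose a prime $P>n^2dLJ$ with $P=O(n^2dLJ)$. Assign to the signatures distinct polynomials of degree less than $ndL$ over $\mathbb F_P$, and write $f_v$ for the polynomial of $v$. Unilateral changes of $v$ reach at most $nJ$ other signatures, and each of their polynomials agrees with $f_v$ at fewer than $ndL$ points. So at some $a\in\mathbb F_P$ the value $f_v(a)$ differs from all of theirs. Label $v$ by $(a,f_v(a))$. There are at most $P^2$ labels.

Two profiles that have the same label and differ only in $v_i$ have the same signature, and thus the same allocation. If $i$ is a winner, they also have the same $\hat v$, so she pays the same price. If she is a loser, she pays zero in both. So the auction is IC on each label class.
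\end{proof}

These auctions also extend to IC and IR auctions on all of $\V$. Within a label class, $p_i+\sum_{j\ne i}v_j(S_j^*)$ depends only on $v_{-i}$. Use it as the pivot in Lemma~\ref{lem:pivot}, and use the pivot $\infty$ if $v_{-i}$ does not occur in the class.

For single-minded bidders, exact bidder optimality thus costs $O(\log n+\log\log H)$ bits. Exact revenue minimization can cost exponentially more.

\begin{proposition}\label{prop:mrc}
There is a single-minded domain with five bidders that cannot be covered by fewer than $H$ type spaces admitting IC minimum-revenue core-selecting auctions.
\end{proposition}

\begin{proof}
The bidders want the bundles $\{1,2\}$, $\{3\}$, $\{4\}$, $\{1,3,5\}$, and $\{2,4,5\}$. The first bids $x\in\{1,\ldots,H\}$ and the others bid $H$. The first three win. The core requires $p_1+p_2\ge H$, $p_1+p_3\ge H$, and $p_1\le x$. The unique minimum-revenue point is $(x,H-x,H-x)$. By $(\ast)$, no two of these $H$ profiles can share a type space.
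\end{proof}

\section{Impossibility of Short Bidder-by-Bidder Information}\label{sec:product}

Revealing a $d$-minded profile outright takes $nd\log(H+1)$ bits. Product type spaces can save only a constant factor in the worst case, even if their factors are arbitrary sets.

\begin{theorem}\label{thm:product}
For all $n\ge3$ and $d\ge1$ there is a $d$-minded domain with
\[
K^\times(\V)\ge\Big(\frac{H+1}{5(L+2)^2}\Big)^{d\lfloor n/3\rfloor}.
\]
For $H\ge2^{12}$ this gives $\log K^\times(\V)=\Theta(nd\log H)$. For $n\ge 3$, $m\ge2$, and $H\ge2^{12}$, the unrestricted domain has $\log K^\times(\V)=\Omega(2^m\log H/\sqrt m)$.
\end{theorem}

\begin{proof}
Form $\lfloor n/3\rfloor$ markets with disjoint items, each with two local bidders and one global bidder. Any remaining bidders bid zero. In each market, choose distinct nonempty proper bundles $S_1,\ldots,S_d$ of equal size. For $x,x'\in\{0,\ldots,H\}^d$, let $(x,x')$ denote the following bids. The first local bidder bids $x_k$ on $S_k$, the second bids $H-x'_k$ on the complement of $S_k$, and the global bidder bids $H$ on the whole market. Call a profile {\em diagonal} if $x=x'$ in every market. There are $(H+1)^{d\lfloor n/3\rfloor}$ diagonal profiles.

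Fix an admissible product $\Theta$ that contains a diagonal profile, its auction, and one market. Let $Y$ be the set of vectors $x$ that occur in this market among the diagonal profiles of $\Theta$. It suffices to prove that $|Y|\le(5(L+2)^2)^d$. Freeze all other markets at one diagonal profile of $\Theta$. Since $\Theta$ is a product, it contains $(x,x')$ for all $x,x'\in Y$.

By $(\ast)$, the first local bidder's price for $S_k$ depends only on $x'$; write it as $x'_k+\alpha_k(x')$. Likewise, write the second bidder's price for the complement of $S_k$ as $H-x_k+\beta_k(x)$. These numbers are undefined if the bundle is never awarded.

Suppose that $\ell=\max_k(x_k-x'_k)>0$. The bundle $S_k$ is disjoint from the complement of $S_{k'}$ only if $k=k'$. So at $(x,x')$ the local bidders win $S_k$ and its complement, for some $k$ with $x_k-x'_k=\ell$. Their utilities $\ell-\alpha_k(x')$ and $\ell-\beta_k(x)$ are nonnegative and sum to at most $\ell$. Hence
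\begin{equation}\label{eq:scale}
\ell/2\le\max\{\alpha_k(x'),\beta_k(x)\}\le\ell .
\end{equation}

Define the {\em class} of a number $\gamma\in[\frac12,2^L)$ to be $\lfloor\log\gamma\rfloor$. Give class $-\infty$ to all other numbers and to undefined ones. There are $L+2$ classes. For $x\in Y$ and each $k$, record the classes of $\alpha_k(x)$ and $\beta_k(x)$. If the larger of the two is a finite number $c_k$, also record $\lfloor x_k/2^{c_k}\rfloor\bmod5$. There are at most $(5(L+2)^2)^d$ records.

Suppose that distinct $x,x'\in Y$ have the same record. Order them so that $\ell>0$, and take $k$ as in~\eqref{eq:scale}. Since $1\le\ell<2^L$, the maximum in~\eqref{eq:scale} has finite class, and this class is $c_k$. So $2^{c_k}\le x_k-x'_k<4\cdot2^{c_k}$. Then $\lfloor x_k/2^{c_k}\rfloor-\lfloor x'_k/2^{c_k}\rfloor\in\{1,2,3,4\}$, a contradiction. This bounds $|Y|$.

For the unrestricted domain, use a single market with all $d=\binom{m}{\lfloor m/2\rfloor}$ bundles of size $\lfloor m/2\rfloor$, and set all other bids to zero. The argument is unchanged.
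\end{proof}

\section{Conclusions and Future Research}

We measured the side information that reconciles truthfulness with the core. For single-minded bidders a constant-factor estimate of one number is enough. For unrestricted valuations a few well-placed digits of the efficient welfare are enough. Both bounds are tight in the ranges stated above. By contrast, information about each bidder separately can be nearly as long as the bids themselves. This suggests that the design of type spaces should concentrate on statistics of the market as a whole.

Several questions remain. Our bounds count bits and do not say how hard those bits are to obtain. The digits and hash values of Sections~\ref{sec:general} and~\ref{sec:any} require precise knowledge, while the Nash product tolerates a constant multiplicative error. It would be useful to know how well it can be predicted from past auctions. We have also not addressed computation. Finally, for constant $d$ and $\varepsilon$, with $n\ge3$ and $H\ge n^3$, Theorem~\ref{thm:single-lb} shows that the number of bits in Theorem~\ref{thm:any} has the right order. The right dependence on $d$ as it grows is open.

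\begin{thebibliography}{99}
\small
\bibitem{AFG} G. Aggarwal, A. Fiat, A. Goldberg, J. Hartline, N. Immorlica, and M. Sudan. Derandomization of auctions. In {\em STOC}, 2005.
\bibitem{AM} L. Ausubel and P. Milgrom. Ascending auctions with package bidding. {\em Frontiers of Theoretical Economics}, 1, 2002.
\bibitem{BPS} M.-F. Balcan, S. Prasad, and T. Sandholm. Bicriteria multidimensional mechanism design with side information. In {\em NeurIPS}, 2023.
\bibitem{CFL} A. Chandra, M. Furst, and R. Lipton. Multi-party protocols. In {\em STOC}, 1983.
\bibitem{CGG} R. Cole, V. Gkatzelis, and G. Goel. Mechanism design for fair division. In {\em EC}, 2013.
\bibitem{DC} R. Day and P. Cramton. Quadratic core-selecting payment rules for combinatorial auctions. {\em Operations Research}, 60, 2012.
\bibitem{DM} R. Day and P. Milgrom. Core-selecting package auctions. {\em International Journal of Game Theory}, 36, 2008.
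\bibitem{DR} R. Day and S. Raghavan. Fair payments for efficient allocations in public sector combinatorial auctions. {\em Management Science}, 53, 2007.
\bibitem{GL} J. Goeree and Y. Lien. On the impossibility of core-selecting auctions. {\em Theoretical Economics}, 11:41--52, 2016.
\bibitem{GH} A. Goldberg and J. Hartline. Competitiveness via consensus. In {\em SODA}, 2003.
\bibitem{HL} G. H. Hardy and J. E. Littlewood. A maximal theorem with function-theoretic applications. {\em Acta Mathematica}, 54, 1930.
\bibitem{KP} V. Krishna and M. Perry. Efficient mechanism design. Working paper, 1998.
\bibitem{Lin} N. Linial. Locality in distributed graph algorithms. {\em SIAM Journal on Computing}, 21, 1992.
\bibitem{Nak} Y. Nakamura. Information requirements for resolving implementation impossibilities. arXiv:2610.32958, 2026.
\bibitem{NS} N. Nisan and I. Segal. The communication requirements of efficient allocations and supporting prices. {\em Journal of Economic Theory}, 129, 2006.
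\bibitem{OS} A. Othman and T. Sandholm. Envy quotes and the iterated core-selecting combinatorial auction. In {\em AAAI}, 2010.
\bibitem{PBS} S. Prasad, M.-F. Balcan, and T. Sandholm. Weakest bidder types and new core-selecting combinatorial auctions. arXiv:2505.13680, 2025.
\bibitem{PBS2} S. Prasad, M.-F. Balcan, and T. Sandholm. Revenue-optimal efficient mechanism design with general type spaces. arXiv:2505.13687, 2025.
\bibitem{Vac} F. Vaccari. Market tallies: minimal information for efficient trade. arXiv:2607.19140, 2026.
\end{thebibliography}

\end{document}
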